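# A short proof that nondegenerate properly efficient points are isolated minimizers in $C^{0,1}$ constrained vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz, and let $C\ne\mathbb R^m$ and $K$ be closed convex cones. For the problem $\min_C f(x)$, $g(x)\in-K$, Ginchev, Guerraggio and Rocca proved that an isolated minimizer of order $k\ge1$ is properly efficient of order $k$. Their main result is the converse for $k=1$, under a nondegeneracy condition on the Dini derivative of $(f,g)$. We prove this converse directly from the definitions, under the same hypotheses. Proper efficiency is treated as one more cone constraint, closed but possibly nonconvex, after which a single passage to the limit suffices. We also prove the direct implication and recover, without multiplier rules, the theorems of these authors on sense I and sense II solutions.

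*Keywords:* Vector optimization; Isolated minimizers; Proper efficiency; Dini derivatives; Nonconvex cones

## 1. Introduction

This note concerns the local solutions of

$$\min\nolimits_C f(x),\qquad g(x)\in-K.\tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^{0,1}$, that is, locally Lipschitz. The cones $C\subsetneq\mathbb R^m$ and $K\subseteq\mathbb R^p$ are closed and convex. They may contain lines and may have empty interior.

Ginchev, Guerraggio and Rocca [1] compare two kinds of solution of (1). Isolated minimizers (i-minimizers) come from scalar optimization [2,3] and were carried over to vector problems in [4,5]. Properly efficient points (p-minimizers) are defined by enlarging the ordering cone, after Henig [6]. An i-minimizer of first order is a p-minimizer. The main question of [1] is the converse, and [1, Theorem 5.2] establishes it under the nondegeneracy condition (7) below. We give a simpler proof of that theorem, which is Theorem 4.1 here.

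The proof in [1] first makes proper efficiency quantitative. A compactness argument on the unit vectors of $C$ replaces the enlarged cone by a special one [1, Proposition 3.1]. This leads to an estimate

$$D\big(f(x)-f(x^0),-C\big)\ge a\|f(x)-f(x^0)\|\tag{2}$$

for the oriented distance $D$. A second compactness argument produces an element of the Dini derivative. Its oriented distance is bounded from below by (2), and from above through the dual representation of $D$ in [7].

We dispense with (2) altogether. Proper efficiency says that the increments of $f$ lie in a certain closed cone, and feasibility implies the same for the increments of $g$. A closed cone containing the increments also contains the difference quotients and their limits, whether or not it is convex. So the two hypotheses can be handled as a single constraint. The first compactness argument, the special cones, the oriented distance and its dual representation all drop out.

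The ingredients are known, and our contribution is the shortcut. The closest argument is the one in [1, Theorem 5.1] for unconstrained problems with pointed $C$. It also tests the derivative against the enlarged cone, but it needs that cone to be convex and relies on the multiplier rules of [8]. We take from [1] the Lipschitz comparison of nearby directions. The subsequence argument in Lemma 4.1 is the standard one for isolated minima [3] and for strong metric subregularity (see [9, Section 4E] and [10, Proposition 3.4]). Quoting the latter criterion would give a lower bound for $\|f(x)-f(x^0)\|$, which would still have to be combined with (2).

The description of proper efficiency by limiting directions goes back to Borwein [11], and the complement of the open enlarged cone is used, for instance, in [12, Section 4.5]. Local Borwein efficiency is compared with strict efficiency in [13]. The relation between p-minimizers and i-minimizers of set-valued problems is studied in [14], and solutions in senses I and II in [15]. Our comparison of proofs does not extend to [13–15], whose full texts we have not consulted.

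Section 2 fixes the definitions, and Section 3 treats the direct implication. Section 4, which is independent of Section 3, proves the main theorem. Section 5 deduces the results on sense I and sense II solutions.

## 2. Optimality concepts and cone inclusions

Norms are Euclidean, and $d(y,S)$ is the distance from $y$ to $S$. A cone is a set stable under multiplication by positive numbers. We fix a feasible point $x^0$, so that $g(x^0)\in-K$, and for any function $\Phi$ we write

$$\Delta\Phi(x)=\Phi(x)-\Phi(x^0).$$

The positive polar of a cone $S$ is $S'=\{\xi\mid\langle\xi,y\rangle\ge0\text{ for all }y\in S\}$. The only result we quote is that $S''=S$ for a nonempty closed convex cone $S$ [16, Theorem 14.1]. Since $C\neq\mathbb R^m$, it gives $C'\ne\{0\}$, and we may put

$$\sigma_C(y)=\max\{\langle\xi,y\rangle\mid\xi\in C',\ \|\xi\|=1\}.$$

This function is continuous and positively homogeneous, and $C''=C$ gives

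$$\sigma_C(y)>0\iff y\notin-C.\tag{3}$$

The next two definitions are those of [1].

**Definition 2.1.** The point $x^0$ is an *i-minimizer of order* $k>0$ for (1) if, for some $A>0$, we have $\sigma_C(\Delta f(x))\ge A\|x-x^0\|^k$ at all feasible $x$ near $x^0$.

**Definition 2.2.** The point $x^0$ is a *p-minimizer* for (1) if there is a closed, possibly nonconvex, cone $\tilde C\subseteq\mathbb R^m$ such that $C\setminus\{0\}\subseteq\operatorname{int}\tilde C$ and $\Delta f(x)\notin-\operatorname{int}\tilde C$ at all feasible $x$ near $x^0$.

**Remark 2.1.** Excluding $C=\mathbb R^m$ costs nothing in the main theorem. In that case $\tilde C=\mathbb R^m$, so there are no p-minimizers.

We need two inclusions. If $x^0$ is a p-minimizer, then $W=\mathbb R^m\setminus(-\operatorname{int}\tilde C)$ is a closed cone, and Definition 2.2 reads

$$W\cap(-C)\subseteq\{0\},\qquad\Delta f(x)\in W\ \text{ for all feasible }x\text{ near }x^0.\tag{4}$$

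Next, as in [1], let $K(x^0)$ be the positive polar of $\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\}$. It is a closed convex cone. For each such $\eta$ and each feasible $x$ we have $\langle\eta,\Delta g(x)\rangle=\langle\eta,g(x)\rangle\le0$. Hence

$$\Delta g(x)\in-K(x^0)\ \text{ for all feasible }x.\tag{5}$$

## 3. From isolated minimizers to proper efficiency

For completeness we include the direct implication, with the Lipschitz estimate of [1]. For $k\ge1$ and $a>0$ let

$$C^k(a)=\{y\in\mathbb R^m\mid d(y,C)\le a\|y\|^k\}.$$

In [1] this set is written with the oriented distance $D(y,C)=d(y,C)-d(y,\mathbb R^m\setminus C)$. The set is the same, because the two distances agree outside $C$ and both are nonpositive on $C$.

**Definition 3.1.** The point $x^0$ is a *p-minimizer of order* $k\ge1$ if, for some $a>0$, we have $\Delta f(x)\notin-\operatorname{int}C^k(a)$ at all feasible $x$ near $x^0$.

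**Theorem 3.1** ([1, Theorems 3.1 and 3.2]). *Suppose that $f$ is $C^{0,1}$ and that $x^0$ is an i-minimizer of order $k\ge1$ for (1). Then $x^0$ is a p-minimizer of order $k$. If $k=1$, it is also a p-minimizer in the sense of Definition 2.2.*

**Proof.** For a unit vector $\xi\in C'$ and $c\in C$ we have $\langle\xi,y\rangle\le\langle\xi,y+c\rangle\le\|y+c\|$. Thus $\sigma_C(y)\le d(-y,C)$.

Let $L>0$ be a Lipschitz constant of $f$ near $x^0$, and take $0<a<\min\{1,AL^{-k}\}$. For feasible $x\ne x^0$ near $x^0$,

$$d(-\Delta f(x),C)\ge A\|x-x^0\|^k>a\|\Delta f(x)\|^k,$$

so $\Delta f(x)\notin-C^k(a)$. To cover $x=x^0$, take a unit vector $\xi\in C'$. Then $d(-t\xi,C)\ge t>at^k$ for $0<t\le1$, so $0\notin\operatorname{int}C^k(a)$.

Finally, $C^1(a)$ is a closed cone. It contains the open set $\{y\mid d(y,C)<a\|y\|\}$, which contains $C\setminus\{0\}$. Hence it serves as $\tilde C$ when $k=1$. □

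## 4. Dini derivatives and the converse implication

The Dini derivative $\Phi'_u(x^0)$ of $\Phi:\mathbb R^n\to\mathbb R^q$ in the direction $u$ consists of all limits of sequences $\Delta\Phi(x^0+t_ju)/t_j$ with $t_j\to0+$.

**Lemma 4.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^q$ be $C^{0,1}$, let $M\subseteq\mathbb R^q$ be a closed cone, and let $s:\mathbb R^q\to\mathbb R$ be continuous and positively homogeneous. Suppose that $s>0$ on $M\cap\Phi'_u(x^0)$ for every unit vector $u$. Then there is $A>0$ such that*

$$s(\Delta\Phi(x))\ge A\|x-x^0\|\quad\text{for all }x\text{ near }x^0\text{ with }\Delta\Phi(x)\in M.$$

**Proof.** The inequality holds at $x^0$. So if the claim fails, there are $t_j\to0+$ and unit vectors $u^j$ such that

$$w^j:=\Delta\Phi(x^0+t_ju^j)/t_j\in M,\qquad s(w^j)<1/j.$$

Let $L$ be a Lipschitz constant of $\Phi$ near $x^0$. Then $\|w^j\|\le L$ for large $j$, so along a subsequence $(u^j,w^j)\to(u,w)$, where $\|u\|=1$, $w\in M$ and $s(w)\le0$. Moreover,

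$$\big\|w^j-\Delta\Phi(x^0+t_ju)/t_j\big\|\le L\|u^j-u\|\to0.\tag{6}$$

Hence $w\in\Phi'_u(x^0)$, contrary to the hypothesis. □

We can now prove the main theorem.

**Theorem 4.1** ([1, Theorem 5.2]). *Suppose that $f$ and $g$ are $C^{0,1}$, that $x^0$ is a p-minimizer for (1), and that for every $u\ne0$*

$$(y,z)\in(f,g)'_u(x^0),\quad z\in-K(x^0)\quad\Longrightarrow\quad y\ne0.\tag{7}$$

*Then $x^0$ is an i-minimizer of order 1 for (1).*

**Proof.** Take

$$\Phi=(f,g),\qquad M=W\times(-K(x^0)),\qquad s(y,z)=\sigma_C(y).$$

If $(y,z)\in M\cap\Phi'_u(x^0)$ with $\|u\|=1$, then $y\ne0$ by (7), hence $y\notin-C$ by (4), hence $s(y,z)>0$ by (3). So Lemma 4.1 applies. By (4) and (5), every feasible $x$ near $x^0$ satisfies $\Delta\Phi(x)\in M$, and therefore $\sigma_C(\Delta f(x))\ge A\|x-x^0\|$. □

In [1] the range $u\ne0$ in (7) is left implicit. For $u=0$ the condition never holds. Taking $g\equiv0$ gives the unconstrained case.

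**Corollary 4.1** ([1, Theorem 5.1]). *Suppose that $f$ is $C^{0,1}$ and $0\notin f'_u(x^0)$ for all $u\ne0$. If $x^0$ is a p-minimizer for $\min_Cf(x)$, $x\in\mathbb R^n$, then it is an i-minimizer of order 1 for this problem.*

**Remark 4.1.** The convexity of $C$ entered only through $\sigma_C$. For an arbitrary nonempty closed cone $C$, the same proof with $s(y,z)=d(y,-C)$ gives $d(\Delta f(x),-C)\ge A\|x-x^0\|$ at all feasible $x$ near $x^0$.

Two analytic steps remain in the proof: the comparison (6) and the choice of a convergent subsequence. The following examples, both of a familiar type, show that the hypotheses behind these steps cannot be dropped. In both, there are no constraints, $C=\mathbb R_+$ and $f\ge0=f(0)$. Thus $x^0=0$ is a p-minimizer, with $\tilde C=\mathbb R_+$.

**Example 4.1.** On $\mathbb R^2$ let $f(0)=0$ and

$$f(x)=\min\{\|x\|,\ |x_2-x_1^2|/\|x\|\}\quad\text{for }x\ne0.$$

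For a unit vector $u$ and small $t>0$ we have $f(tu)=\min\{t,|u_2-tu_1^2|\}=t$, so $f'_u(0)=\{1\}$. But $f$ vanishes on the parabola $x_2=x_1^2$, so $0$ is not an i-minimizer. Hence the Lipschitz condition cannot be weakened to continuity together with $\|\Delta f(x)\|\le L\|x-x^0\|$.

**Example 4.2** (compare [17, Example 2.7]). On $\ell_2$ let $f(x)=\big(\sum_jx_j^2/j^2\big)^{1/2}$. This function is Lipschitz, and $f'_u(0)=\{f(u)\}$ does not contain $0$ when $u\ne0$. For the unit basis vectors $e^j$ and $t>0$ we have $f(te^j)=t/j$, so $0$ is not an i-minimizer of order 1. Hence $\mathbb R^n$ cannot be replaced by $\ell_2$.

## 5. Sense I and sense II solutions

Put $E=C\times K(x^0)$, a closed convex cone different from $\mathbb R^{m+p}$. In the terminology of [1], $x^0$ is a minimizer of a given kind *in sense II* if it is a minimizer of that kind for the unconstrained problem

$$\min\nolimits_E\big(f(x),g(x)\big),\qquad x\in\mathbb R^n.\tag{8}$$

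*Sense I* refers to problem (1). In [1] the two senses are connected through the multiplier rules of [8]. In one direction, inclusion (5) is enough.

**Proposition 5.1.** *For arbitrary functions $f,g$ and any $k>0$, a feasible point that is an i-minimizer of order $k$ in sense II is one in sense I.*

**Proof.** Let $x$ be feasible, and let $(\xi,\eta)\in E'=C'\times K(x^0)'$ be a unit vector. By (5),

$$\langle\xi,\Delta f(x)\rangle+\langle\eta,\Delta g(x)\rangle\le\langle\xi,\Delta f(x)\rangle\le\|\xi\|\,\sigma_C(\Delta f(x)).$$

Thus $\sigma_E(\Delta f(x),\Delta g(x))\le\max\{0,\sigma_C(\Delta f(x))\}$. Any positive lower bound for the left side is therefore a lower bound for $\sigma_C(\Delta f(x))$. This settles $x\ne x^0$, and the case $x=x^0$ is trivial. □

**Theorem 5.1** ([1, Theorems 5.3 and 5.4]). *Suppose that $f$ and $g$ are $C^{0,1}$ and that $(0,0)\notin(f,g)'_u(x^0)$ for all $u\ne0$. If $x^0$ is a p-minimizer in sense II, then it is an i-minimizer of order 1 in both senses and a p-minimizer in sense I.*

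**Proof.** Apply Corollary 4.1 to (8), then Proposition 5.1, then Theorem 3.1. □

The other direction uses the constraint qualification of [1]:

$\mathcal Q_{0,1}(x^0)$: whenever $t_j\to0+$ and $\Delta g(x^0+t_ju)/t_j\to z\in-K(x^0)$, there are $u^j\to u$ such that $x^0+t_ju^j$ is feasible for large $j$.

**Theorem 5.2** ([1, Theorem 5.5]). *Suppose that $f$ and $g$ are $C^{0,1}$. If $x^0$ is an i-minimizer of order 1 in sense II, it is one in sense I. Under $\mathcal Q_{0,1}(x^0)$ the two properties are equivalent.*

**Proof.** The first claim is contained in Proposition 5.1. For the converse, let $x^0$ be an i-minimizer of order 1 in sense I, with constant $A$. By (3) and Lemma 4.1, applied with $\Phi=(f,g)$, $M=\mathbb R^{m+p}$ and $s=\sigma_E$, it suffices to show that $(f,g)'_u(x^0)$ does not meet $-E$ when $\|u\|=1$.

Let $(y,z)\in(f,g)'_u(x^0)$ be attained along $t_j\to0+$, and suppose $z\in-K(x^0)$. Take $u^j\to u$ from $\mathcal Q_{0,1}(x^0)$. As in (6), the quotients $y^j=\Delta f(x^0+t_ju^j)/t_j$ tend to $y$. For large $j$, feasibility gives $\sigma_C(y^j)\ge A\|u^j\|$. Hence $\sigma_C(y)\ge A>0$, and $y\notin-C$. □
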